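# Tight Error Bounds for Imitated Policies and Environments under Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitated policy may be run under new dynamics, and an imitated environment is used to evaluate new policies. Xu, Li and Yu showed that generative adversarial imitation has error linear in the effective horizon $H$. For a policy shift of KL divergence $\kappa$, their bound adds $H^2\sqrt\kappa$, however accurate the model is. We determine the worst-case error of both imitation tasks up to absolute constants. At Jensen–Shannon imitation error $\epsilon\le1$, it is

$$\Theta\left(H\sqrt\epsilon+H\min\left\{1,\ \frac{H\kappa}{\log\big(1+\sqrt{\kappa/\min\{\epsilon,1/H\}}\big)}\right\}\right).$$

With $\epsilon=(\log N)/m$, this is also the minimax error for $N$ candidates and $m$ samples. An adversarial learner attains it and behavioral cloning does not. For policies, we replace the compatible coefficient of the earlier generalization bound by one that is optimal for every MDP, expert and reward. For tabular environments, we obtain the minimax rate up to a factor $\sqrt{\log m}$.

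## 1 Introduction

Sequential decisions are hard to learn from rewards because their consequences are delayed. Imitation learning uses demonstrations instead. Behavioral cloning (BC) [2] fits one decision at a time, while generative adversarial imitation learning (GAIL) [3] matches the distribution that the decisions generate. Either method can also imitate the transition model of an environment.

Xu, Li and Yu [1] compared the two methods in discounted MDPs with effective horizon $H=1/(1-\gamma)$. For policies, they bound the value gap of GAIL by $H\|r\|_{\mathcal D}$ times a sum of approximation, estimation and optimization errors [1, Theorem 2]. The compatible coefficient $\|r\|_{\mathcal D}$ is the least $\ell_1$ weight needed to express the reward, up to a constant, through the discriminators in $\mathcal D$. For environments with rewards in $[-1,1]$, they bound the policy evaluation error by

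$$2\sqrt2\,H\sqrt\epsilon+2\sqrt2\,H^2\sqrt\kappa. \tag{1}$$

Here $\epsilon$ is the Jensen–Shannon (JS) error of the model, and $\kappa$ is the KL divergence of the evaluated policy from the data-collecting policy [1, Theorem 3].

The policy bound forces a trade-off in the choice of $\mathcal D$ and does not cover a change of dynamics. The second term of (1) persists for a perfect model and is already vacuous at $\kappa=H^{-2}$. Its factor $H^2$ is described in [1] as unavoidable.

In this paper, we sharpen both results. For policies, we prove a generalization bound that holds for all rewards at once and under shifted dynamics. Its leading coefficient is the smallest standard deviation of the reward under potential-based shaping, which is optimal on every instance. For environments, we replace (1) by a bound that is never larger and is tight for all $H,\epsilon,\kappa$. At $\epsilon=\kappa=H^{-2}$, it gives $O(1)$ where (1) gives $O(H)$.

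Moreover, we prove matching lower bounds for all learners and identify what adversarial training gains. In the worst case, its whole advantage over BC is one additive offset per reward, which can be estimated directly from the data.

## 2 Background

### 2.1 Markov Decision Process

An MDP has $S$ states, $A$ actions, a transition model $M$, an initial distribution $d_0$ and a discount factor $\gamma$. We assume $\gamma\ge1/2$, which only the lower bounds need. Rewards satisfy $|r|\le1$, and all bounds scale with the reward range. Policies are stationary. We write

$$\rho_\pi^M(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\qquad V_\pi^M=H\langle\rho_\pi^M,r\rangle .$$

For distributions $p,q$, let $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and $\|f\|_p^2=\langle p,f^2\rangle$. Logarithms are natural, and $O,\Omega,\Theta$ hide absolute constants only.

### 2.2 Imitation Learning

In both tasks, a kernel $\alpha^*$ is imitated while it interacts with a known partner $\beta_0$.

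| Task | Imitated kernel $\alpha^*$ | Partner $\beta_0$ | Distribution $\mu_\alpha$ of a candidate $\alpha$ |
|---|---|---|---|
| Policies | expert $\pi_E$ | model $M^*$ | $\rho_\alpha^{M^*}(s,a)$ |
| Environments | model $M^*$ | data-collecting policy $\pi_D$ | $\rho_{\pi_D}^{\alpha}(s,a)\,\alpha(s'\mid s,a)$ |

Thus $\mu_\alpha(z,y)=\nu_\alpha(z)\alpha(y\mid z)$, where $\nu_\alpha$ is the distribution of the kernel's input. We write $\mu^*,\nu^*$ when $\alpha=\alpha^*$. As in [1], the data are $m$ independent samples from $\mu^*$. Their empirical distribution is $\hat\mu$.

After training, the partner may be replaced by any member of

$$\mathcal B_\kappa=\Big\{\beta:\ \max_z D_{\rm KL}\big(\beta(\cdot\mid z),\beta_0(\cdot\mid z)\big)\le\kappa\Big\}.$$

Let $V(\alpha,\beta)$ be the value of a pair of kernels. We study

$$\mathrm{Err}(\alpha,\beta)=V(\alpha,\beta)-V(\alpha^*,\beta).$$

**Behavioral cloning** minimizes $e_{\rm KL}(\alpha)=\mathbb E_{z\sim\nu^*}D_{\rm KL}(\alpha^*(\cdot\mid z),\alpha(\cdot\mid z))$. On samples, it maximizes the conditional likelihood with a fixed rule for ties. We define $e_h(\alpha)$ in the same way with $h^2$ in place of $D_{\rm KL}$.

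**Generative adversarial imitation** minimizes $D_{\rm JS}(\mu_\alpha,\mu^*)$. On samples, with a class $\mathcal C$ of $N$ candidates, we use the game

$$\min_{\alpha\in\mathcal C}\ \max_{\alpha'\in\mathcal C}\ \langle\hat\mu,D_{\alpha',\alpha}\rangle,\qquad D_{\alpha',\alpha}=\frac{\mu_{\alpha'}-\mu_\alpha}{\mu_{\alpha'}+\mu_\alpha}, \tag{2}$$

where $0/0=0$. Up to an affine map, $D_{\alpha',\alpha}$ is GAIL's optimal discriminator between two candidates.

## 3 Related Work

For imitating policies, Rajaraman et al. [4, 5] and Swamy et al. [6] established the benefit of known dynamics for deterministic experts observed through whole trajectories. For independent samples, a Scheffé tournament has value gap $O(H\sqrt{\log N/m})$ [7]. Foster et al. [8] bound the gap of BC through the variance of the expert's advantage function. Adversarial methods also have second-order bounds [9], and fast rates under regularized objectives [10]. Dynamics mismatch is studied in [11, 12]. Theorem 1 contains the rate of [7] and the discounted analogue of the rate of [8]. It can be smaller than both by a factor $\sqrt H$.

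For imitating environments, bounds of the form (1) go back to [13, 14]. Luo et al. [13] also give bounds in which a policy divergence multiplies value-dependent model residuals, including their supremum. Wang et al. [15] analyze maximum likelihood under a concentrability coefficient $C\ge1$, which a KL constraint does not bound. The table states these types of bound in our units, for $\epsilon,\kappa\le1/H$.

| Analysis | Order of the error | At $\epsilon=\kappa=H^{-2}$ |
|---|---|---|
| [1, Theorem 3] | $H\sqrt\epsilon+H^2\sqrt\kappa$ | $H$ |
| The same, with a trajectory-level argument as in [8] | $H\sqrt\epsilon+H^{3/2}\sqrt\kappa$ | $\sqrt H$ |
| Concentrability, as in [15] | $H^{3/2}\sqrt{C\epsilon}+H^2C\epsilon$ | at least $\sqrt H$ |
| Theorem 2 (tight) | $H\sqrt\epsilon+H^2\kappa/\log(1+\sqrt{\kappa/\epsilon})$ | $1$ |

Ariq and Ahmad [16] use Bellman residuals to study when an inaccurate model still ranks policies correctly. Dann et al. [17] train models against the worst-case value gap. Uniform tabular evaluation is studied in [18]. To our knowledge, no earlier bound is jointly tight in $H$, $\epsilon$ and $\kappa$.

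We borrow several tools. The game (2) adapts robust Hellinger testing and $\rho$-estimation [19, 20]. Shaping invariance is from [21], and variance reduction through known moment restrictions is classical [22]. We also use Hellinger subadditivity [23], a finite-sample Sanov inequality [24] and value equivalence [25]. One hard instance uses rarely observed decisions, as in [4, 5].

## 4 Bounds on Imitating Policies

For $\epsilon,\kappa>0$, put $\bar\epsilon=\min\{\epsilon,1/H\}$ and

$$\Phi(\epsilon,\kappa)=\min\left\{1,\ \frac{H\kappa}{\log(1+\sqrt{\kappa/\bar\epsilon})}\right\},\qquad \Phi(\epsilon,0)=0 .$$

The inequalities $2x/(2+x)\le\log(1+x)\le x$ for $x\ge0$ give

$$\min\{1,H\sqrt{\bar\epsilon\kappa}\}\le\Phi(\epsilon,\kappa)\le\min\Big\{H\sqrt{\bar\epsilon\kappa}+\tfrac12H\kappa,\ \tfrac32\sqrt{H\kappa}\Big\}. \tag{3}$$

The function $\Phi$ is nondecreasing in $\epsilon$ and vanishes as $\epsilon\to0$. By concavity of the logarithm,

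$$\Phi(c\epsilon,\kappa)\le\sqrt c\,\Phi(\epsilon,\kappa)\qquad(c\ge1). \tag{4}$$

A shift moves the true value and the imitated value in nearly the same way. The following lemma bounds the part that does not cancel.

**Lemma 1 (Error under shift).** *In either task, let $\beta\in\mathcal B_\kappa$. If $D_{\rm JS}(\mu_\alpha,\mu^*)\le\epsilon$ or $e_{\rm KL}(\alpha)\le\epsilon$, then*

$$|\mathrm{Err}(\alpha,\beta)-\mathrm{Err}(\alpha,\beta_0)|\le4H\,\Phi(\epsilon,\kappa).$$

*If only $e_h(\alpha)\le\epsilon$ is assumed, the bound holds with $10$ in place of $4$. The left side never exceeds $2H\sqrt{2H\kappa}$.*

Appendix A proves this lemma and the next corollary.

### 4.1 Imitating Policies with Behavioral Cloning

**Corollary 1.** *In either task, $e_{\rm KL}(\alpha)\le\epsilon$ implies, for all $\beta\in\mathcal B_\kappa$,*

$$|\mathrm{Err}(\alpha,\beta)|\le H\big(2\sqrt{H\bar\epsilon}+4\Phi(\epsilon,\kappa)\big).$$

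At $\kappa=0$, this replaces $H^2\sqrt\epsilon$ in [1, Theorem 1] by $H^{3/2}\sqrt\epsilon$. That case is known in substance [8] and serves as our baseline.

### 4.2 Imitating Policies with GAIL

We first record that the game (2) generalizes in JS divergence. This is a version of known estimation results [19, 20].

**Lemma 2.** *In either task, let $\hat\alpha$ solve (2) up to an additive error $\hat\epsilon$. With probability at least $1-\delta$,*

$$D_{\rm JS}(\mu_{\hat\alpha},\mu^*)\le\epsilon_{\rm gen}:=800\Big(\min_{\alpha\in\mathcal C}D_{\rm JS}(\mu_\alpha,\mu^*)+\frac{\log(N/\delta)}m+\hat\epsilon\Big).$$

Write $\rho_E=\rho_{\pi_E}^{M^*}$. For a function $\phi$ of the state, the shaped reward is

$$r_\phi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim M^*(\cdot\mid s,a)}\phi(s')-\phi(s).$$

Define

$$\Psi_r(\epsilon)=\inf_\phi\big\{\sqrt\epsilon\,\|r_\phi\|_{\rho_E}+\epsilon\|r_\phi\|_\infty\big\},\qquad \sigma(r)=\min_\phi\|r_\phi\|_{\rho_E}.$$

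Constants are shaping terms, so $\sigma(r)$ is the least standard deviation of a shaped reward. As $\epsilon\to0$, we have $\Psi_r(\epsilon)=\sigma(r)\sqrt\epsilon+o(\sqrt\epsilon)$.

**Theorem 1 (GAIL generalization).** *If $D_{\rm JS}(\rho_{\pi_I}^{M^*},\rho_E)\le\epsilon$, then for every reward and every model $M\in\mathcal B_\kappa$,*

$$|V_{\pi_E}^M-V_{\pi_I}^M|\le4H\big(\Psi_r(\epsilon)+\Phi(\epsilon,\kappa)\big).$$

*For the policy learned by (2), with probability at least $1-\delta$, this holds with $\epsilon=\epsilon_{\rm gen}$ simultaneously for all $r$, $\kappa$ and $M$.*

Appendix B contains the proofs for this subsection. The learner does not need to know $\phi$. For $\epsilon\le1$, simple choices recover earlier coefficients.

- Taking $\phi=0$ gives $\Psi_r(\epsilon)\le2\sqrt\epsilon$.
- Constant potentials give $\Psi_r(\epsilon)\le2\Delta\|r\|_{\mathcal D}\sqrt\epsilon$ for every discriminator class $\mathcal D$ bounded by $\Delta$.
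- The expert's value function makes $r_\phi$ the advantage function, as in [8]. For a deterministic expert this gives $\Psi_r(\epsilon)\le2H\epsilon$, the fast rate of BC in [1, Corollary 1].

**Example 1.** Start uniformly at one of three states. Two are absorbing, with rewards $\pm1$. At the third, the reward is $0$ and the expert stays with probability $1-1/H$. Otherwise it chooses uniformly between two actions that lead to absorbing states with rewards $\pm H^{-1/2}$.

Under $\rho_E$, the reward has variance at least $2/3$, and the advantage has variance $\gamma^2/(3+3\gamma)\ge1/18$. Both familiar bounds are therefore at least of order $H\sqrt\epsilon$. Now take $\phi=\pm H$ on the first two states and $\phi=0$ elsewhere. Then $\|r_\phi\|_\infty=H^{-1/2}$, and Theorem 1 gives $8\sqrt{H\epsilon}$ at $\kappa=0$.

No instance admits a coefficient of smaller order than $\sigma(r)$.

**Proposition 1.** *Fix any MDP, expert and reward with $\sigma(r)>0$, and let $\delta<1/4$. For all large $m$, there is a class of two policies containing $\pi_E$ with the following property. Every learner, for one of the two experts, has absolute value gap at least*

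$$\tfrac12H\sigma(r)\sqrt{\log(1/(4\delta))/m}$$

*with probability at least $\delta$.*

Theorem 1 pays for the size of the policy class, whereas [1, Theorem 2] pays for the discriminator class. When $\pi_E\in\mathcal C$, both guarantees can be kept. Let $\mathcal D=-\mathcal D$, and suppose $\sup_{D\in\mathcal D}\langle\hat\mu-\rho_E,D\rangle\le\xi$. Restrict the outer minimum of (2) to policies that pass the same test. The expert stays feasible, so the proof of Lemma 2 is unchanged. By the triangle inequality, the gap in $M^*$ is then also at most $2H\|r\|_{\mathcal D}\,\xi$.

## 5 Bounds on Imitating Environments

We now take $\alpha=M$ and $\beta=\pi$, so that $\mathrm{Err}$ is the policy evaluation error.

### 5.1 Imitating Environments with Behavioral Cloning

Corollary 1 improves both terms of [1, Lemma 3], and it is tight.

**Proposition 2.** *For all $H\ge2$, $\epsilon>0$ and $\kappa\ge0$, there is an instance with three states and three actions in which $e_{\rm KL}(M)\le\epsilon$ and some $\pi\in\mathcal B_\kappa$ has evaluation error at least $\frac H{16}\big(\sqrt{H\bar\epsilon}+\Phi(\epsilon,\kappa)\big)$.*

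The upper bounds of this section are proved in Appendix C and the lower bounds in Appendix D.

### 5.2 Imitating Environments with GAIL

The next theorem has exactly the hypotheses of [1, Theorem 3].

**Theorem 2 (Tight evaluation error).** *If $D_{\rm JS}(\mu_M,\mu^*)\le\epsilon$, then every $\pi\in\mathcal B_\kappa$ satisfies*

$$|V_\pi^M-V_\pi^{M^*}|\le2\sqrt2\,H\sqrt\epsilon+H\min\big\{4\Phi(\epsilon,\kappa),\ 2\sqrt{2H\kappa}\big\}.$$

*Conversely, for all $H\ge2$, $\epsilon\in(0,1]$ and $\kappa\ge0$, an instance with three states and three actions satisfies the hypotheses and has error at least $\frac H{16}\big(\sqrt\epsilon+\Phi(\epsilon,\kappa)\big)$.*

For $\kappa\le\epsilon\le1/H$, the shift costs $H^2\sqrt{\epsilon\kappa}$. Hence the linear rate $H\sqrt\epsilon$ extends to all $\kappa\le\min\{\epsilon,H^{-2}\}$, while (1) guarantees it only for $\kappa$ of order at most $\epsilon H^{-2}$. For $\epsilon\le\kappa\le1/H$, the shift costs $H^2\kappa/\log(e\kappa/\epsilon)$. This slow decay comes from actions that $\pi_D$ rarely takes and that $\pi$ can amplify cheaply.

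These rates are also statistical limits. An estimator outputs numbers $\hat V(\beta,r)$, for example the values under a learned kernel. Its *uniform error* is the supremum of $|\hat V(\beta,r)-V(\alpha^*,\beta)|$ over $\beta\in\mathcal B_\kappa$ and $|r|\le1$.

**Theorem 3 (Minimax error).** *Consider either task with $\alpha^*\in\mathcal C$. Let $N\ge2$, $m\ge\log_2N$ and $\kappa\ge0$.*

1. *With probability at least $1-\delta$, an exact solution of (2) has uniform error $O\big(H(\sqrt\epsilon+\Phi(\epsilon,\kappa))\big)$, where $\epsilon=\log(N/\delta)/m$.*
2. *There is a class of at most $N$ candidates on which every estimator, for some $\alpha^*$, has uniform error $\Omega\big(H(\sqrt\epsilon+\Phi(\epsilon,\kappa))\big)$ with probability at least $1/7$, where $\epsilon=(\log N)/m$.*
3. *For the kernel learned by BC, both statements hold with $\sqrt{H\bar\epsilon}$ in place of $\sqrt\epsilon$.*

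The two methods differ only in the term that does not involve the shift. This term cancels when policies are compared.

**Corollary 2.** *Let $\hat\pi$ maximize $V_\pi^M$ over $\mathcal B_\kappa$. If $D_{\rm JS}(\mu_M,\mu^*)\le\epsilon$ or $e_{\rm KL}(M)\le\epsilon$, then*

$$\max_{\pi\in\mathcal B_\kappa}V_\pi^{M^*}-V_{\hat\pi}^{M^*}\le8H\Phi(\epsilon,\kappa).$$

*The left side can reach $H\Phi(\epsilon,\kappa)/13$ even when both conditions hold.*

This suggests correcting BC by an offset. Let $\hat M$ be the empirical transition model, defined arbitrarily at unvisited pairs, and let $\hat d$ be the empirical distribution of $s$. Set

$$\hat V(\pi,r)=V_\pi^{\hat M}-V_{\pi_D}^{\hat M}+H\sum_{s,a}\hat d(s)\pi_D(a\mid s)r(s,a). \tag{5}$$

**Theorem 4 (Tabular environments).** *Let $\epsilon=\big(10SA\log(2m)+\log(2/\delta)\big)/m$. With probability at least $1-\delta$, the uniform error of (5) is at most*

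$$H\Big(\sqrt{S/m}+\sqrt{2\log(2/\delta)/m}+24\,\Phi(\epsilon,\kappa)\Big).$$

*If $S,A\ge3$ and $m\ge S$, every estimator has uniform error $\Omega\big(H(\sqrt{S/m}+\Phi(SA/m,\kappa))\big)$ with probability at least $1/7$ on some instance.*

The rate involves $SA$ although the model has order $S^2A$ parameters and the guarantee covers all rewards and all policies in $\mathcal B_\kappa$.

## 6 Conclusion

We determined the worst-case errors of BC and GAIL under a KL shift, for both policies and environments, and found the instance-optimal reward coefficient for policy imitation. Adversarial training can reduce the evaluation error by a factor $\sqrt H$. At equal imitation error, it gives no worst-case gain for policy optimization within the KL ball.

Our statistical results use independent samples. The game (2) requires the candidates' distributions, and we make no claim about its computational efficiency or about gradient-based GAIL. A factor $\sqrt{\log m}$ remains open in Theorem 4.

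## A Error-propagation Analysis

### A.1 Divergences

Let $D_\triangle(p,q)=\frac12\sum(p-q)^2/(p+q)$, which lies in $[0,1]$. We use the standard inequalities

$$\tfrac12h^2\le D_\triangle\le h^2\le D_{\rm KL},\qquad \tfrac12D_\triangle\le D_{\rm JS}\le D_\triangle,\qquad \|p-q\|_1\le2\sqrt{D_\triangle}. \tag{6}$$

The first group follows from $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$ and $\log x\le x-1$. The second follows from $g^2\le(1+g)\log(1+g)+(1-g)\log(1-g)\le2g^2$ on $[-1,1]$. The third is Cauchy–Schwarz.

Writing $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ also gives

$$|\langle q-p,f\rangle|\le2h(p,q)\|f\|_p+h^2(p,q)\|f\|_\infty. \tag{7}$$

### A.2 Stopped Trajectories

Stop the process at an independent time $L$ with $\Pr(L=t)=(1-\gamma)\gamma^t$. Let $\tau=(s_0,a_0,\dots,s_L,a_L)$ and $f(\tau)=r(s_L,a_L)$. Then $V=H\,\mathbb Ef$, and each kernel is used at most $H$ times in expectation. Under $(\alpha,\beta_0)$, the expected number of uses of $\alpha$ at input $z$ is at most $H\nu_\alpha(z)$.

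Let $P$ and $Q$ be the laws of $\tau$ under $(\alpha^*,\beta_0)$ and $(\alpha,\beta_0)$.

**Lemma 3.** *We have $D_\triangle(P,Q)\le cH\bar\epsilon$, with $c=1$ if $e_{\rm KL}(\alpha)\le\epsilon$, with $c=2$ if $D_{\rm JS}(\mu_\alpha,\mu^*)\le\epsilon$, and with $c=8$ if $e_h(\alpha)\le\epsilon$.*

*Proof.* Since $D_\triangle\le1$, it suffices to prove the bound $cH\epsilon$. In the first case, the chain rule gives $D_{\rm KL}(P,Q)\le H\epsilon$, and (6) applies.

In the second case, let $\bar\alpha$ be the conditional kernel of $\bar\mu=(\mu^*+\mu_\alpha)/2$. Let $R$ be the law of $\tau$ under $(\bar\alpha,\beta_0)$. The chain rule gives

$$D_{\rm KL}(P,R)\le H\,\mathbb E_{\nu^*}D_{\rm KL}(\alpha^*,\bar\alpha)\le HD_{\rm KL}(\mu^*,\bar\mu),$$

and likewise $D_{\rm KL}(Q,R)\le HD_{\rm KL}(\mu_\alpha,\bar\mu)$. The mixture $(P+Q)/2$ minimizes $D_{\rm KL}(P,\cdot)+D_{\rm KL}(Q,\cdot)$. Hence $D_{\rm JS}(P,Q)\le H\epsilon$, and (6) applies again.

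The third case is Hellinger subadditivity [23], which we prove for completeness. Generate $\tau$ one random choice at a time along a tree, first truncated at a finite depth. At a node $\omega$, let $P_\omega,Q_\omega$ be the probabilities of reaching it and $p_\omega,q_\omega$ the laws of the next choice. Splitting $\omega$ into its children increases the squared Hellinger distance by exactly $\sqrt{P_\omega Q_\omega}\,h^2(p_\omega,q_\omega)$.

Prune each path at its first node with $Q_\omega>9P_\omega$. On the pruned tree, the squared distance is at most

$$3\sum_\omega P_\omega h^2(p_\omega,q_\omega)\le3H\epsilon.$$

The leaves below a pruned node contribute at most $P_\omega+Q_\omega\le\frac52(\sqrt{P_\omega}-\sqrt{Q_\omega})^2$. Restoring them therefore multiplies the total by at most $5/2$. Fatou's lemma removes the truncation, so $D_\triangle(P,Q)\le h^2(P,Q)\le8H\epsilon$. ∎

### A.3 Proofs of Lemma 1 and Corollary 1

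Assume $\kappa>0$, since Lemma 1 is trivial otherwise. Let $W(\tau)$ be the product of the ratios $\beta/\beta_0$ along $\tau$. The KL constraint implies $\beta\ll\beta_0$, so the shifted laws are $WP$ and $WQ$, with the same $W$.

Put $\psi(w)=w\log w-w+1$. By the chain rule,

$$\mathbb E_P\psi(W)=D_{\rm KL}(WP,P)\le H\kappa,\qquad \mathbb E_Q\psi(W)\le H\kappa. \tag{8}$$

With $\bar P=(P+Q)/2$ and $g=(Q-P)/(Q+P)$,

$$I:=\frac{\mathrm{Err}(\alpha,\beta)-\mathrm{Err}(\alpha,\beta_0)}H=\sum_\tau(Q-P)(W-1)f=2\,\mathbb E_{\bar P}[gf(W-1)].$$

The Fenchel–Young inequality states that $x(w-1)\le\psi(w)+e^x-1-x$. Apply it with $x=\pm\lambda gf$, where $\lambda>0$. Since $|g|,|f|\le1$,

$$e^x-1-x\le g^2(e^\lambda-1-\lambda)\le\tfrac12g^2(e^\lambda-1)^2.$$

Now $\mathbb E_{\bar P}g^2=D_\triangle(P,Q)$. Choose $\lambda=\log(1+\sqrt{\kappa/\bar\epsilon})$. By (8) and Lemma 3,

$$|I|\le\frac2\lambda\Big(H\kappa+cH\bar\epsilon\cdot\frac{\kappa}{2\bar\epsilon}\Big)=\frac{(2+c)H\kappa}\lambda .$$

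Together with $|I|\le4$, this proves both bounds in terms of $\Phi$. Pinsker's inequality and (8) give

$$|I|\le\|WP-P\|_1+\|WQ-Q\|_1\le2\sqrt{2H\kappa},$$

which completes Lemma 1.

Finally, (6) and Lemma 3 give

$$|\mathrm{Err}(\alpha,\beta_0)|\le H\|P-Q\|_1\le2H\sqrt{cH\bar\epsilon}. \tag{9}$$

Taking $c=1$ and adding Lemma 1 proves Corollary 1. ∎

## B Analysis of Imitating Policies with GAIL

### B.1 Proof of Lemma 2

Let $o\in\mathcal C$ minimize the JS divergence to $\mu^*$. Put $a=h(\mu_o,\mu^*)$, $\zeta=\sqrt{\log(N/\delta)/m}$ and $b=a+\zeta$.

Fix $\alpha\in\mathcal C$, and write $D=D_{\alpha,o}$ and $t_\alpha^2=D_\triangle(\mu_\alpha,\mu_o)$. We have $\langle\mu_\alpha+\mu_o,D\rangle=0$ and $\langle\mu_\alpha-\mu_o,D\rangle=2t_\alpha^2$. Therefore $\langle\mu_o,D\rangle=-t_\alpha^2$. Also $\|D\|_{\mu_o}\le\sqrt2\,t_\alpha$ and $|D|\le1$. By (7) and the triangle inequality,

$$\langle\mu^*,D\rangle\le-t_\alpha^2+2\sqrt2\,at_\alpha+a^2,\qquad \|D\|_{\mu^*}\le\sqrt2\,t_\alpha+a.$$

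By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $\alpha$ satisfies $\langle\hat\mu-\mu^*,D\rangle\le\sqrt2\|D\|_{\mu^*}\zeta+\frac43\zeta^2$. On this event,

$$\langle\hat\mu,D_{\alpha,o}\rangle\le-t_\alpha^2+2\sqrt2\,bt_\alpha+\tfrac43b^2\le-\tfrac12t_\alpha^2+6b^2.$$

The objective in (2) is thus at most $6b^2$ at $o$. Since $D_{o,\hat\alpha}=-D_{\hat\alpha,o}$, it is at least $\frac12t_{\hat\alpha}^2-6b^2$ at $\hat\alpha$. Hence $t_{\hat\alpha}^2\le24b^2+2\hat\epsilon$. By (6),

$$D_{\rm JS}(\mu_{\hat\alpha},\mu^*)\le h^2(\mu_{\hat\alpha},\mu^*)\le4t_{\hat\alpha}^2+2a^2\le194a^2+192\zeta^2+8\hat\epsilon.$$

It remains to use $a^2\le4D_{\rm JS}(\mu_o,\mu^*)$. ∎

### B.2 Proof of Theorem 1

Every state-action distribution $\rho$ in $M^*$ satisfies the Bellman flow equations

$$\langle\rho,r_\phi-r\rangle=-(1-\gamma)\langle d_0,\phi\rangle\quad\text{for all }\phi. \tag{10}$$

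The value gap in $M^*$ therefore equals $H\langle\rho_E-\rho_{\pi_I}^{M^*},r_\phi\rangle$ for every $\phi$. By (6), the squared Hellinger distance between these distributions is at most $4\epsilon$. Inequality (7) then bounds the absolute gap by $4H\Psi_r(\epsilon)$. Lemma 1 transfers the bound to $M$, and Lemma 2 gives the finite-sample statement. ∎

### B.3 Proof of Proposition 1

Let $r_*$ be a shaped reward attaining $\sigma=\sigma(r)$. By least squares, $r_*$ is orthogonal in $L^2(\rho_E)$ to every $r_\phi-r$. Put $\epsilon=\log(1/(4\delta))/m$ and

$$\rho'=\rho_E\,(1+\sqrt\epsilon\,r_*/\sigma).$$

For large $m$, this is nonnegative. By orthogonality it satisfies (10), so it is the state-action distribution of the policy $\pi'(a\mid s)\propto\rho'(s,a)$. Moreover,

$$V_{\pi'}-V_{\pi_E}=H\langle\rho'-\rho_E,r_*\rangle=H\sigma\sqrt\epsilon,\qquad D_{\rm KL}(\rho',\rho_E)\le\chi^2(\rho',\rho_E)=\epsilon.$$

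By the Bretagnolle–Huber inequality, the two error probabilities of any test between these experts sum to at least $\frac12e^{-m\epsilon}=2\delta$. Apply this to the test that picks the expert whose value is closer to the learner's. ∎

## C Analysis of Imitating Environments

### C.1 Upper Bounds in Theorems 2 and 3 and Corollary 2

In either task, the state-action distribution under $\beta_0$ is $\mu_\alpha$ or a marginal of it. If $D_{\rm JS}(\mu_\alpha,\mu^*)\le\epsilon$, then (6) gives $|\mathrm{Err}(\alpha,\beta_0)|\le2H\sqrt{2\epsilon}$. Adding Lemma 1 proves the upper bound of Theorem 2 for both tasks. Lemma 2 and (4) then give Theorem 3(1).

For BC, the square root of the conditional likelihood ratio of $\alpha$ to $\alpha^*$ has expectation $(1-e_h(\alpha)/2)^m$. A maximizer has ratio at least one. Markov's inequality and a union bound show that it satisfies $e_h\le2\log(N/\delta)/m$ with probability at least $1-\delta$. Lemma 1, (9) and (4) give the upper bound in Theorem 3(3).

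For Corollary 2, the loss against any $\pi\in\mathcal B_\kappa$ is at most $\mathrm{Err}(M,\hat\pi)-\mathrm{Err}(M,\pi)$. Each term is within $4H\Phi(\epsilon,\kappa)$ of $\mathrm{Err}(M,\pi_D)$. ∎

### C.2 Upper Bound in Theorem 4

The empirical model may be far from $M^*$. For each policy and reward, we construct a model close to $M^*$ that gives nearly the same values as $\hat M$.

**Step 1: one event for all policies and rewards.** We use the following inequality [24]. For every closed convex set $\Gamma$ of distributions on a finite set,

$$\Pr(\hat\mu\in\Gamma)\le\exp\Big(-m\min_{\mu'\in\Gamma}D_{\rm KL}(\mu',\mu^*)\Big).$$

Let $f_1,f_2$ be functions of the state whose values are multiples of $1/m$ in $[-1,1]$. Define the linear statistic

$$\Sigma_f(\mu')=\Big(\sum_{s'}\mu'(s,a,s')\,\big(1,f_1(s'),f_2(s')\big)\Big)_{s,a}.$$

There are $(2m+1)^{2S}$ pairs $f=(f_1,f_2)$. Each coordinate of $\Sigma_f(\hat\mu)$ is a multiple of $m^{-2}$ in $[-1,1]$, so the statistic takes at most $(2m^2+1)^{3SA}$ values. In total, at most $(2m)^{10SA}$ level sets can contain $\hat\mu$, and each is closed and convex.

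By a union bound, the following holds with probability at least $1-\delta/2$. For every $f$, there is a distribution $\mu'$ with $\Sigma_f(\mu')=\Sigma_f(\hat\mu)$ and $D_{\rm KL}(\mu',\mu^*)\le\epsilon$.

Let $M'$ be the conditional kernel of $\mu'$ at visited pairs, and let $M'=\hat M$ elsewhere. Then $M'f_i=\hat Mf_i$ at every pair, for $i=1,2$. If $\hat\nu$ is the common $(s,a)$-marginal of $\mu'$ and $\hat\mu$, the triangle inequality and data processing give

$$\sqrt{e_h(M')}\le h(\mu^*,\mu')+h(\nu^*,\hat\nu)\le2\sqrt\epsilon. \tag{11}$$

**Step 2: comparing values.** Fix $r$ and $\pi\in\mathcal B_\kappa$, and write $J(M)=V_\pi^M-V_{\pi_D}^M$. If $\kappa=0$, then $J\equiv0$, so assume $\kappa>0$. Put $b=\min\{2,\sqrt{2H\kappa}\}$. By (8) and Pinsker's inequality, $\|\rho_\pi^M-\rho_{\pi_D}^M\|_1\le b$ for every model and initial distribution.

Let $v$ and $v+w$ be the state value functions of $\pi_D$ and $\pi$ in $\hat M$. Then $\|v\|_\infty\le H$ and $\|w\|_\infty\le Hb$. Round $v/H$ and $w/(Hb)$ to the nearest grid functions $f_1,f_2$, and take the corresponding $M'$. This gives

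$$\|(M'-\hat M)v\|_\infty\le H/m,\qquad \|(M'-\hat M)w\|_\infty\le Hb/m.$$

Subtracting the Bellman equations of the two models, for each of the two policies, yields

$$J(M')-J(\hat M)=\gamma H\Big(\big\langle\rho_\pi^{M'}-\rho_{\pi_D}^{M'},(M'-\hat M)v\big\rangle+\big\langle\rho_\pi^{M'},(M'-\hat M)w\big\rangle\Big).$$

We also have $|J|\le Hb$ and $\epsilon\ge1/m$. Using (3),

$$|J(M')-J(\hat M)|\le2Hb\min\{1,H/m\}\le2Hb\sqrt{H\bar\epsilon}\le4H\Phi(\epsilon,\kappa).$$

By (11), Lemma 1 and (4), $|J(M')-J(M^*)|\le20H\Phi(\epsilon,\kappa)$. Hence $|J(\hat M)-J(M^*)|\le24H\Phi(\epsilon,\kappa)$.

**Step 3: the offset.** The remaining error in (5) is at most $H\|\hat d-d\|_1$, where $d$ is the state marginal of $\mu^*$. Cauchy–Schwarz gives $\mathbb E\|\hat d-d\|_1\le\sqrt{S/m}$. By McDiarmid's inequality, the norm exceeds its mean by more than $\sqrt{2\log(2/\delta)/m}$ with probability at most $\delta/2$. ∎

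## D Tightness

### D.1 Two Families

We describe the families for environments and convert them to policies at the end of this subsection.

**Family I.** Start uniformly on $x_1,\dots,x_n$, where the reward is zero. There are two absorbing states $y=\pm1$, with reward $y$. At $x_i$, the action *wait* keeps the state. For $j\le k$ and $b=\pm1$, action $(j,b)$ leads to $y$ with probability $\frac12+\frac14\theta_{ij}by$. The parameter is $\theta\in\{\pm1\}^{nk}$.

Fix $0<q\le1/H$. The partner $\beta_0$ plays each $(j,b)$ with probability $q/(2k)$ and waits otherwise. The two values of $b$ cancel, so the input distribution $\nu_\theta$ does not depend on $\theta$.

Call two parameters *neighbors* if they differ in one sign. Their kernels differ on inputs of total mass at most $q/(nk)$, where the conditional KL divergence is $\frac12\log3<1$. Thus, for neighbors,

$$e_{\rm KL}=D_{\rm KL}(\mu_\theta,\mu_{\theta'})\le\frac q{nk},\qquad D_{\rm TV}(\mu_\theta,\mu_{\theta'})\le\frac q{nk}. \tag{12}$$

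Put $t=\Phi(q,\kappa)/(4H)$. For $\eta\in\{\pm1\}^{nk}$, let $\beta_\eta$ move probability $t/k$ from *wait* to each action $(j,\eta_{ij})$ at $x_i$. This is possible because $q+t\le5/(4H)<1$.

We check that $\beta_\eta\in\mathcal B_\kappa$. Since $\psi(1+x)\le x\log(1+x)$ and $\psi(1+x)\le x^2$, the KL divergence at $x_i$ is

$$\frac q2\psi\Big(1+\frac{2t}q\Big)+(1-q)\psi\Big(1-\frac t{1-q}\Big)\le t\log\Big(1+\frac{2t}q\Big)+2t^2.$$

By (3), $1+2t/q\le(1+\sqrt{\kappa/q})^2$. The definition of $t$ then bounds the first term by $\kappa/2$. Also by (3), the second term is at most $9\kappa/(32H)\le\kappa/2$.

The Bellman equation at each $x_i$ gives

$$V(\theta,\beta_\eta)=HG\,\frac{\langle\theta,\eta\rangle}{nk},\qquad G=\frac{\gamma t/2}{1-\gamma+\gamma(q+t)}\ge\frac{\gamma\,\Phi(q,\kappa)}{8+10\gamma}\ge\frac{\Phi(q,\kappa)}{26}. \tag{13}$$

**Family II.** Start uniformly on $x_1,\dots,x_n$, and let actions have no effect. Fix $0<u\le1/2$ and $\theta\in\{\pm1\}^n$. From $x_i$, the process exits to an absorbing state $(i,y)$, $y=\pm1$, with probability $(1+u\theta_iy)/(2H)$. Otherwise it stays. For the reward that equals $\eta_iy$ at $(i,y)$ and zero elsewhere,

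$$V(\theta,\beta_0)=HG\,\frac{\langle\theta,\eta\rangle}n,\qquad G=\frac{\gamma u}{1+\gamma}\ge\frac u3. \tag{14}$$

Flipping $\theta_i$ exchanges pairs of outcomes whose probabilities have ratio $(1+u):(1-u)$. Each unit of their mass contributes $u\log\frac{1+u}{1-u}\le4u^2$ to the KL divergence. Their total mass is at most $1/n$, and the exits among them have mass at most $1/(nH)$. Hence, for neighbors,

$$D_{\rm KL}(\mu_\theta,\mu_{\theta'})\le\frac{4u^2}n,\qquad e_{\rm KL}\le\frac{4u^2}{nH}. \tag{15}$$

The second bound also applies to the KL divergence of a sample in which every non-exit is replaced by a blank.

**Conversion to policies.** In Family I, the environment makes the partner's choice by staying at $x_i$ or moving to a new state $(i,j,b)$. There the imitated policy chooses $y$ with the probabilities above. Inequality (12) is unchanged, and the extra step multiplies $G$ by $\gamma\ge1/2$. In Family II, staying and the two exits become actions with deterministic effects, and (14) and (15) are unchanged. At all other states, the candidate policies agree.

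### D.2 Lower Bounds in Proposition 2, Theorem 2 and Corollary 2

Take $n=k=1$. Let the true parameter be $+1$ and the learned parameter be $-1$.

In Family I with $q=\bar\epsilon$, both imitation errors are at most $\epsilon$ by (12) and (6). By (13), the evaluation error is $2HG\ge H\Phi(\epsilon,\kappa)/13$. Every policy has opposite values in the two models. A maximizer in the learned model therefore has true value at most $-HG$, while the true maximum is at least $HG$. This proves the lower bound in Corollary 2.

In Family II, taking $u=\sqrt\epsilon/2$ gives JS error at most $\epsilon$ and evaluation error at least $H\sqrt\epsilon/3$. Taking $u=\sqrt{H\bar\epsilon}/2$ gives $e_{\rm KL}\le\epsilon$ and evaluation error at least $H\sqrt{H\bar\epsilon}/3$.

Choose the family with the larger error, and use $\max\{a/3,b/13\}\ge(a+b)/16$. ∎

### D.3 Lower Bounds in Theorems 3 and 4

We use Assouad's argument in the following form.

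**Lemma 4.** *In either family, suppose the estimator's observations under any two neighbors are within total variation $1/2$. Then, for some $\theta$, its uniform error is at least $HG/8$ with probability at least $1/7$.*

*Proof.* Let $\ell(\theta')$ be the uniform error of the output measured against $\theta'$, and let $\hat\theta$ minimize $\ell$. Let $F$ be the fraction of wrong signs in $\hat\theta$. Taking $\eta=\theta$ in (13) or (14) gives

$$2HGF\le\ell(\theta)+\ell(\hat\theta)\le2\ell(\theta).$$

For uniformly random $\theta$, each sign is wrong with probability at least $1/4$. Thus $\mathbb EF\ge1/4$. Since $F\le1$, we get $\Pr(F\ge1/8)\ge1/7$. ∎

We apply the lemma in three ways.

1. In Family I, put $\epsilon_0=nk/m$ and $q=\bar\epsilon_0/2$. By (12), the hypothesis holds. By (13) and (4), the error is $\Omega(H\Phi(\epsilon_0,\kappa))$.
2. In Family II with $n\le m$, put $u=\sqrt{n/(8m)}$. By (15), the KL divergence of the $m$ samples is at most $1/2$, so Pinsker's inequality verifies the hypothesis. The error is $\Omega(H\sqrt{n/m})$.
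3. In Family II, the conditional likelihood depends on $\theta$ only through the exits, so BC is a function of the blanked samples. Put $\epsilon_0=n/m$ and $u=\sqrt{H\bar\epsilon_0/8}$. The second bound in (15) and Pinsker's inequality verify the hypothesis. The error of BC is $\Omega(H\sqrt{H\bar\epsilon_0})$.

For Theorem 3, take $n=\lfloor\log_2N\rfloor$ and $k=1$.

For Theorem 4, take $n=S-2$ and $k=\lfloor(A-1)/2\rfloor$ in Family I, so that $nk\ge SA/12$. Take $n=\lfloor S/3\rfloor$ in Family II. Spare states are unreachable, and spare actions duplicate *wait* and have probability zero.

In each case, choosing the family with the larger error and using (4) gives the stated sum up to an absolute constant. ∎
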